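# Mixing Tree Decompositions with Reversible Divide-and-Conquer Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer sequential Monte Carlo runs on one tree of auxiliary distributions, fixed in advance. Lindsten et al. asked how this tree should be chosen, and how several decompositions should interact when they are mixed. We study these questions for a *library* of auxiliary distributions and merge rules, which may contain exponentially many trees. We give a sampler in which every merge can be undone and which uses no mixture weights. We compare it with bottom-up resampling schemes that merge independent populations, including schemes in which an oracle picks a different tree for each configuration.

Suppose that each auxiliary distribution is covered by such a scheme that makes at most $W$ proposals per rule and is unlikely to underestimate any of its normalizing constants by more than a factor $K$. If one of these schemes approximates the target, then our sampler approximates both the target and its normalizing constant. Its cost is $W^2$ times a polynomial in $K$, the size of the library, a bound on the log normalizing constants and the inverse accuracy. On an explicit family of models the sampler takes polynomial time, whereas every fixed tree, and every mixture with locally computed weights, needs exponential time to estimate the normalizing constant.

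**Keywords:** Graphical models, Interacting particle systems, Normalizing constants, Sequential Monte Carlo

## 1 Introduction

Divide-and-conquer sequential Monte Carlo (D&C-SMC), introduced by Lindsten et al. (2017), approximates a distribution by working up a tree of simpler ones. Each node holds a population of particles, obtained by merging, reweighting and resampling the populations of its children. A model usually admits many such trees. A rectangular lattice, for instance, can be cut along any row or column, and so can each of the two pieces. Lindsten et al. end their paper with two questions: which decomposition is best, and how should the components interact if several decompositions are mixed?

The number of sub-models is often polynomial even when the number of trees is exponential. It is then natural to keep one population per sub-model and to feed it from every available split. The difficulty is double counting. A configuration can be built in many ways, so mixture weights must share its mass among them, and any share given to a route that the particles do not find is lost. Whether a route will be found depends on marginals of the target, which are unknown. The right route may also differ from one configuration to the next.

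We propose to let the decompositions interact through detailed balance. Particles of all sub-models are kept in one pool. Two particles may merge, and a particle may split along any available cut, whether or not it was formed there. Complete configurations are also removed at a low rate. We prove three results about this sampler.

1. **A bottleneck constant bounds the cost from both sides.** We attach a number $\Phi$ to the library. A bottom-up resampling scheme that merges independent populations needs of order $1/\Phi$ proposals to approximate the target, unless it badly underestimates an intermediate normalizing constant (Theorem 1). Given rough values of the normalizing constants, the reversible sampler needs $1/\Phi^2$ steps, up to polynomial factors (Theorem 2).

2. **One sampler competes with all mixtures of decompositions.** The rough values can be learned if every auxiliary distribution is covered by a bottom-up scheme with roughly correct normalizing constants. The sampler then matches the best such scheme at a cost quadratic in that scheme's budget, up to polynomial factors (Theorems 3 and 4). The competitor's mixture weights may be arbitrary functions of the configuration and need not be computable.

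3. **The usual mixture weights do not have this property.** Weights computed from the auxiliary densities at the current configuration can lose an exponential factor (Proposition 4).

The guarantees are non-asymptotic and hold on general state spaces. They assume neither bounded importance weights nor rapid mixing, and the pool may be far from equilibrium when it is stopped. The polynomial factors are large, so these are results about complexity and not about practical tuning.

Section 2 defines libraries and the competing schemes, and reviews earlier work. The sampler and its theoretical properties are presented in Section 3. Section 4 treats adaptation and inexact densities, and contains the main comparison. Two examples follow in Section 5, and open questions in Section 6. The longer proofs are in Appendix A.

## 2 Background and problem formulation

### 2.1 Problem formulation

The target is a probability measure $\pi=\gamma/Z$, where $\gamma$ is a finite measure of unknown mass $Z$. We wish to approximate $Z$ and the integrals $\pi(f)=\int f\,d\pi$ of bounded functions. All spaces are standard Borel. A draw from one of the kernels below, an evaluation of one of the weights below, and an arithmetic operation each have unit cost.

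### 2.2 Libraries of auxiliary distributions

A *library* consists of a set $T$ of $m$ *members* and a set of $R$ *rules*. Member $t$ has a space $\mathsf X_t$ and a measure $\gamma_t$ of mass $Z_t\in(0,\infty)$, and we put $\pi_t=\gamma_t/Z_t$. One member, the root $r$, has $\gamma_r=\gamma$. The spaces are treated as disjoint, and a point of $\mathsf X_t$ is a *particle of type $t$*.

A rule $e$ has an output member $t(e)$ and a list $\mathcal C(e)$ of zero, one or two input members. It has a proposal kernel $q_e$ from $\prod_{c\in\mathcal C(e)}\mathsf X_c$ to $\mathsf X_{t(e)}$, and a backward kernel $L_e$ in the opposite direction, as in Del Moral et al. (2006). An empty product of spaces is a single point.

A *move* of rule $e$ is a pair $\omega=(\text{inputs},\text{output})$. We write $\Omega_e$ for the space of these moves and $\Omega$ for the disjoint union of the $\Omega_e$. On $\Omega_e$ define

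$$
\Gamma_e^{\to}=\Big(\bigotimes_{c\in\mathcal C(e)}\gamma_c\Big)\otimes q_e,\qquad
\Gamma_e^{\leftarrow}=\gamma_{t(e)}\otimes L_e,\qquad
w_e=\frac{d\Gamma_e^{\leftarrow}}{d\Gamma_e^{\to}} .
$$

Here $w_e\in[0,\infty]$ is the ratio of the two densities with respect to $\Gamma_e^{\to}+\Gamma_e^{\leftarrow}$, so absolute continuity is not needed. We assume that $q_e$ and $L_e$ can be simulated and that $w_e$ can be evaluated.

In a plain merge, $q_e$ concatenates two particles, $L_e$ cuts one in two, and $w_e=\gamma_t/(\gamma_a\gamma_b)$ in terms of densities. Rules without inputs start new particles. Rules with one input cover incremental proposals, tempering steps and reversible MCMC moves.

A *sub-library* consists of some of the members and some of the rules among them. A library is *ordered* if its members can be listed so that no input of a rule comes after its output. It is *decomposable* if, in addition, inputs come strictly before outputs and the two inputs of a rule never have a common descendant. The descendants of $t$ are $t$ itself and the descendants of the inputs of its rules.

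*Example (Lattice models).* Take a Markov random field on an $n\times n$ lattice. Give each sub-rectangle the product of the factors inside it, and include a merge rule for each horizontal or vertical cut. This library is decomposable, with $m=O(n^4)$ and $R=O(n^5)$. It contains exponentially many trees, one of which is recursive bisection.

### 2.3 Forward schemes

The following algorithms are our benchmark. A *forward scheme* works on a decomposable sub-library in which every member is the output of some rule. It is specified by numbers of proposals $W_e$, population sizes, and measurable mixture weights $\lambda_e:\mathsf X_{t(e)}\to[0,1]$ with $\sum_{e:\,t(e)=t}\lambda_e=1$. The members are processed in order, each with fresh randomness.

1. For each rule $e$ with output $t$, make $W_e$ proposals. A proposal takes one particle, with a prescribed index, from the population of each input, and draws $x$ from $q_e$. The resulting move $\omega$ gets the weight
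$$
\frac{1}{W_e}\,\lambda_e(x)\,w_e(\omega)\prod_{c\in\mathcal C(e)}\widehat Z_c ,\qquad\text{where } 0\cdot\infty=0 .
$$
2. Let $\widehat Z_t$ be the total weight of all proposals with output type $t$.
3. Form the population of $t$ by resampling. Each of its particles must be marginally distributed according to the normalized weights, or uniformly over the proposals if $\widehat Z_t=0$.

The scheme has *budget* $W$ if all the $W_e$ and all the population sizes are at most $W$.

With one rule per member this is D&C-SMC on a binary tree. The mixture sampling and tempering variants of Lindsten et al. are also forward schemes, provided the schedule is fixed and every population is resampled before it is used. With several rules per member, the $\lambda_e$ can send each configuration down its own tree.

We call a scheme *$(K,\alpha)$-reliable* if

$$
\mathbb P\big(\widehat Z_t\ge Z_t/K\text{ for all of its members }t\big)\ge1-\alpha .
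$$

A scheme containing the root is *$\alpha$-accurate* if it meets either of two conditions: the law of a resampled root particle is within $\alpha$ of $\pi$ in total variation, or $\mathbb P(\widehat Z_r\ge(1-\alpha)Z)\ge1-\alpha$.

### 2.4 Related work

Kuntz et al. (2024) prove laws of large numbers, $L^p$ bounds and central limit theorems for D&C-SMC, and identify optimal intermediate targets. Their tree is fixed. The mixture weights of Section 2.3 are those of multiple importance sampling (Veach and Guibas, 1995). Our lower bound is a change-of-measure argument of the kind that Chatterjee and Diaconis (2018) use for importance sampling.

Populations shared among exponentially many trees appear in the approximation schemes of Meel and de Colnet (2026) and Vatsa and Eiers (2026) for grammars and decomposable circuits. There each auxiliary set is exactly a union of products of earlier ones, and membership tests supply good mixture weights. We assume no such relation between the members.

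Undoing earlier steps to correct for imperfect guidance is an idea of Sinclair and Jerrum (1989). Rohatgi et al. (2025) analyse their walk under average-case errors, and Jeon et al. (2026) extend it to arbitrary orders of generation. Simulated tempering (Marinari and Parisi, 1992) is similar, and also needs rough normalizing constants. All of these chains carry a single configuration. Merging requires many pieces at once, and the main task in our analysis is to control their dependence.

Reversible merge-and-split systems with product equilibria are classical (Kelly, 1979). Caputo and Sinclair (2024) and Abbaszadeh Minab et al. (2026) prove convergence of related nonlinear dynamics for particular spin systems. We do not prove convergence to equilibrium. We use the principle of Liu et al. (2024) that a reversible chain is nearly in local balance at a random time, and combine it with the conditioning lemma of Montanari (2008) and Raghavendra and Tan (2012).

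## 3 Methodology

### 3.1 Derivations and bottlenecks

Let $P_e$ and $Q_e$ be the probability measures obtained by normalizing $\Gamma_e^{\to}$ and $\Gamma_e^{\leftarrow}$. The *capacity* $\kappa$ is the measure on $\Omega$ whose restriction to $\Omega_e$ is the minimum

$$
\kappa_e=P_e\wedge Q_e .
$$

Thus a set of moves has small capacity if its moves are either rarely proposed or rarely worth keeping.

A *derivation* of a particle $x$ is a move with output $x$, together with a derivation of each input of that move. Its size is its number of moves. Fix an integer $\ell\ge1$. A Borel set $B\subseteq\Omega$ *blocks* $x$ if every derivation of $x$ of size at most $\ell$ contains a move in $B$. The unblocked particles form a finite union of projections of Borel sets, so they form a universally measurable set. In a decomposable library no member occurs twice in a derivation, and we take $\ell=m$.

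For $\beta\in[0,1)$, the *bottleneck constant* of member $t$ is

$$
\Phi_t(\beta)=\inf\big\{\kappa(B):\ \pi_t(\text{particles blocked by }B)>\beta\big\}.
$$

It is large when most of $\pi_t$ can still be assembled after any rare set of moves has been forbidden. Adding members or rules to a library cannot decrease it.

### 3.2 Reversible divide-and-conquer sampling

The sampler has $N$ cells $\xi_1,\dots,\xi_N$. Each cell is empty, written $\varnothing$, or holds one particle of any type. For a move $\omega$, let $\mathrm{in}(\omega)$ be its list of inputs, padded with $\varnothing$ to length two. Let $\mathrm{out}(\omega)=(x,\varnothing)$, where $x$ is its output. Given *activities* $z_t>0$, put

$$
A_e(\omega)=w_e(\omega)\,\frac{z_{t(e)}}{\prod_{c\in\mathcal C(e)}z_c}.
$$

> **Algorithm 1.** Inputs: activities $(z_t)$ and integers $N$ and $S$.
>
> 1. Empty all cells. Draw $s$ uniformly from $\{0,\dots,S-1\}$.
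> 2. Repeat $s$ times: do (a) with probability $1/4$, do (b) with probability $1/(2N)$, and otherwise do nothing.
>
>    (a) Choose uniformly an ordered pair of cells $i\ne j$, a rule $e$, and one of the following two directions.
>    - *Forward.* If $(\xi_i,\xi_j)$ is a padded list of inputs for $e$, draw an output from $q_e$ to form a move $\omega$. With probability $1\wedge A_e(\omega)$, set $(\xi_i,\xi_j)=\mathrm{out}(\omega)$.
>    - *Backward.* If $\xi_i$ has type $t(e)$ and $\xi_j=\varnothing$, draw inputs from $L_e$ to form a move $\omega$. With probability $1\wedge A_e(\omega)^{-1}$, set $(\xi_i,\xi_j)=\mathrm{in}(\omega)$.
>
>    (b) Choose a cell uniformly. If it holds a particle of type $r$, empty it.
> 3. Return the measure $\widehat\gamma=(Nz_r)^{-1}\sum_{i:\,\xi_i\in\mathsf X_r}\delta_{\xi_i}$.

The estimate of $Z$ is $\widehat\gamma(1)$, a rescaled count of the root particles. For a single draw we return a uniformly chosen root particle, or an arbitrary point if there is none.

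Step (a) is a Metropolis–Hastings update. A configuration that can be formed in many ways can be taken apart in the same ways, which is why no mixture weights appear. In the analysis, step (a) ensures that few configurations are under-represented at the root. Step (b) rules out a surplus of atypical configurations, which local balance alone does not exclude.

### 3.3 Theoretical properties

Our first result says that forward schemes cannot get through a bottleneck, whatever their mixture weights.

**Theorem 1.** *Let $K\ge1$ and $0<\alpha<1/4$. If a forward scheme with budget $W$ is $(K,\alpha)$-reliable, then each of its members $t$ satisfies*

$$
\Phi_t\Big(1-\frac1{2K}\Big)\ge\frac{\alpha}{K^2W}.
$$

*If it is also $\alpha$-accurate, then $\Phi_r(4\alpha)\ge\alpha/(K^2W)$. Here $\ell=m$.*

The second says that, given rough normalizing constants, Algorithm 1 succeeds whenever there is no bottleneck. It applies to any library. Rules may form cycles, and one member may supply both inputs of a rule.

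**Theorem 2.** *Let $0<\varepsilon\le1/2$, $0\le\beta<1$, $0<\phi\le1$ and $K\ge1$. Suppose that numbers $U_t\ge Z_t$ are given for all members. Suppose that some sub-library containing the root has $\Phi_r(\beta)\ge\phi$, and has $U_t\le KZ_t$ for each of its members. Run Algorithm 1 on the whole library with*

$$
\theta=\frac{\varepsilon^2}{mK},\qquad z_t=\frac{\theta}{U_t},\qquad
N=2\Big\lceil\frac{120\,R\,\ell^2m^2K^4}{\varepsilon^7\phi}\Big\rceil,\qquad
S=\Big\lceil\frac{2mKN^2}{\varepsilon}\Big\rceil. \tag{1}
$$

*Then, for every measurable $f$ with $|f|\le1$,*

$$
\mathbb E\,\Big|\frac{\widehat\gamma(f)}{Z}-\pi(f)\Big|\le2\beta+22\varepsilon .
$$

*The law of a single draw is within $2\beta+22\varepsilon$ of $\pi$ in total variation. The cost is $\phi^{-2}\,\mathrm{poly}(m,R,\ell,K,1/\varepsilon)$.*

The algorithm is not told the sub-library. Members outside it may be arbitrarily hard to sample, and their bounds $U_t$ may be arbitrarily loose.

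The proof has three parts. First, the initial relative entropy is small, so at a random time almost every move is nearly in balance. Second, after conditioning on some of the cells, any two other cells are nearly independent. The density $g$ of one cell, relative to equilibrium, then satisfies $g(x)\approx g(a)g(b)$ for all moves $(a,b)\to x$ outside a set $B$ of small capacity. Third, most configurations have a derivation that avoids $B$, and along that derivation the errors only add. The derivation is chosen after $B$ is known, so the algorithm never has to find it.

### 3.4 Bottleneck constants from graphical models

To bound $\Phi$ from below it suffices to exhibit a random derivation that overloads no move. This is a version for trees of the flow bounds for Markov chains (Sinclair, 1992).

**Proposition 1.** *Let $X\sim\pi_t$. Suppose that, on an event of probability at least $1-\beta_0$, a random derivation of $X$ of size at most $\ell$ is defined. Suppose that, for every Borel set $B$, the expected number of its moves in $B$ is at most $C\kappa(B)$. Then $\Phi_t(\beta)\ge(\beta-\beta_0)/C$.*

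*Proof.* If $B$ blocks mass greater than $\beta$, then with probability greater than $\beta-\beta_0$ the derivation is defined and meets $B$. ∎

Now let the members be sets of variables of a graphical model, with densities relative to a product measure, and let the root contain all the variables. Each single variable has a rule without inputs that draws from its $\pi_t$. All other rules are plain merges of disjoint sets. The capacity of a rule that merges $a$ and $b$ into $t$ has density

$$
k_e(x_t)=\min\{\pi_t(x_t),\ \pi_a(x_a)\pi_b(x_b)\},
$$

and for a single variable $k_e=\pi_t$. Write $\pi^{[t]}$ for the marginal density of the target on $t$, and define

$$
\mathrm{cost}(x)=\min_{\tau}\ \max_{e\in\tau}\ \frac{\pi^{[t(e)]}(x_{t(e)})}{k_e(x_{t(e)})},
$$

where $\tau$ ranges over the trees of rules that assemble the root.

**Proposition 2.** *If $\pi(\mathrm{cost}>C)\le\beta/2$, then $\Phi_r(\beta)\ge\beta/(2C)$.*

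*Proof.* When $\mathrm{cost}(X)\le C$, derive $X$ along the first minimizing tree. Rule $e$ is used at most once. The probability that it is used with output in a set $D$ is at most

$$
\int_D\pi^{[t(e)]}\,\mathbf 1\{\pi^{[t(e)]}\le Ck_e\}\le C\int_Dk_e .
$$

Apply Proposition 1. ∎

*Example (Lattice models, continued).* Suppose that a typical configuration has some hierarchy of cuts along which its marginal densities exceed the $k_e$ by at most a polynomial factor. Given rough normalizing constants, Algorithm 1 then runs in polynomial time. The hierarchy may depend on the configuration, and the marginals that define it are never computed.

## 4 Extensions

### 4.1 Adaptation

The numbers $U_t$ can be learned as long as a non-negligible part of each member can be assembled. The procedure visits the members in order. It treats each in turn as the root, and halves $U_t$ until particles of that type appear often enough.

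**Theorem 3.** *Let the library be ordered, with $|\log_2Z_t|\le\Lambda$ for all $t$ and a known integer $\Lambda$. Suppose that $\Phi_t(1-1/K_0)\ge\phi$ for all $t$, where $K_0\ge1$ and $\phi\in(0,1]$ are known. With probability at least $1-\alpha$, the procedure of Appendix A.3 returns numbers satisfying $Z_t\le U_t\le16K_0Z_t$ for all $t$. Its cost is $\phi^{-2}\,\mathrm{poly}(m,R,\ell,K_0,\Lambda,\log(1/\alpha))$.*

The three theorems together give the main comparison.

**Theorem 4.** *Let the library be decomposable, with $|\log_2Z_t|\le\Lambda$ for all $t$. Let $K\ge1$ and $0<\alpha<1/4$. Suppose that*

- *every member belongs to some $(K,\alpha)$-reliable forward scheme with budget $W$, and*
- *some $(K,\alpha)$-reliable forward scheme with budget $W$ is $\alpha$-accurate.*

*Then adaptation followed by Algorithm 1, given only the library and $(W,K,\alpha,\Lambda)$, costs*

$$
W^2\cdot\mathrm{poly}(m,R,K,\Lambda,1/\alpha).
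$$

*The adaptation succeeds with probability at least $1-\alpha$. Conditionally on its success, $\mathbb E|\widehat\gamma(f)/Z-\pi(f)|\le9\alpha$ for every measurable $f$ with $|f|\le1$, and a single draw is within $9\alpha$ of $\pi$ in total variation.*

*Proof.* Put $\phi=\alpha/(K^2W)$. By Theorem 1, $\Phi_t(1-1/(2K))\ge\phi$ for all $t$, and $\Phi_r(4\alpha)\ge\phi$. Apply Theorem 3 with $K_0=2K$. Then apply Theorem 2 with $32K$ in place of $K$, with $\beta=4\alpha$ and with $\varepsilon=\alpha/22$. ∎

The schemes in the first condition may differ from member to member. They need not sample their members accurately.

### 4.2 Inexact auxiliary densities

Errors in the auxiliary densities do not compound along a tree.

**Proposition 3.** *Multiply each $\gamma_t$ by a measurable function with values in $[1/D,D]$, and keep the kernels. The new bottleneck constants satisfy $\Phi'_t(\beta)\ge D^{-4}\,\Phi_t(\beta/D^2)$.*

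*Proof.* We have $D^{-2}\pi_t\le\pi'_t\le D^2\pi_t$, and hence $\kappa'\ge D^{-4}\kappa$. A set that blocks $\pi'_t$-mass greater than $\beta$ blocks $\pi_t$-mass greater than $\beta/D^2$. ∎

## 5 Examples

### 5.1 A model on which local mixture weights fail

For $u^*,v^*\in\{0,1\}^k$, consider the set

$$
\mathsf C=\{(u,v)\in\{0,1\}^k\times\{0,1\}^k:\ u=u^*\text{ or }v=v^*\}.
$$

The target is uniform on a product of $k$ such sets, called blocks. An *instance* is a choice of $(u^*,v^*)$ for every block.

Within a block, the library has one member for each prefix length and one for each suffix length. Its density, with respect to counting measure, is the indicator that the partial string extends to an element of $\mathsf C$. A rule appends or prepends a uniform bit, and its backward kernel deletes that bit. The full block is a single member with two rules, one for each direction. The blocks are then merged along a fixed binary tree, with product densities. This library is decomposable, has size $O(k^2)$, and contains $2^k$ trees.

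Call a forward scheme *local* if its design is the same for all instances and $\lambda_e(x)$ depends only on $x$, on the constants $Z_t$, and on the values of the library's densities at restrictions of $x$. Fixed trees, fixed mixtures and the balance heuristic of Veach and Guibas (1995) are all local.

**Proposition 4.** *(i) Every instance has $\Phi_r(\beta)\ge\beta/4$, and $\Phi_t(3/4)\ge1/16$ for all $t$. Hence the adaptive sampler estimates $Z$ to relative error $\varepsilon$, with probability at least $3/4$, in time $\mathrm{poly}(k,1/\varepsilon)$.*

*(ii) For every local forward scheme with budget $W$, there is an instance on which*

$$
\mathbb P\big(\widehat Z_r\ge2^{-k/2}Z\big)\le2^{-k/2}+2kW2^{-k}.
$$

About half of each block can be found only from the left, and the other half only from the right. The densities at a given string do not show which half it belongs to.

### 5.2 Models with a latent hierarchy

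Consider a circuit on variables with finite ranges. A leaf gate is a known probability mass function of one variable. A product gate multiplies two gates on disjoint sets of variables. Every other gate takes a positively weighted sum, or a positively weighted maximum, of gates on one common set of variables. Such circuits describe the likelihood of a string of given length under a grammar, when the unknown parse tree is summed or maximized out.

Make each gate a member, with its value as density. Use a rule without inputs that draws from each leaf, a plain merge for each product, and an identity rule for each wire into a sum or maximum. This library is decomposable.

**Proposition 5.** *Every gate satisfies $\Phi_t(\beta)\ge\beta$. If the density of each internal non-root gate is replaced by an approximation within a factor $D$, then $\Phi_t(\beta)\ge\beta D^{-6}$.*

By Theorems 2 and 3, the root can be sampled and its sum approximated in time polynomial in the circuit size, $\Lambda$, $D$ and the inverse accuracy. The first bound adapts the injection argument of Meel and de Colnet (2026), and for exact membership tests the method of Vatsa and Eiers (2026) is much faster than ours. What the example adds is that inner densities known only up to polynomial factors suffice, at any depth.

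## 6 Discussion

Under the hypotheses of Theorem 4, neither a tree nor a set of mixture weights has to be chosen. Making every merge reversible recovers the performance of the best choice, at a cost that is quadratic in its budget up to polynomial factors. The modelling effort then goes into the library, where an additional rule can only increase the bottleneck constant.

Three limitations remain. First, Theorem 4 requires every member to be roughly tractable. Theorem 2 tolerates intractable members, but it needs the numbers $U_t$ as input. We do not know whether polynomial overhead is possible with neither assumption. Second, we do not know whether the exponent 2 in $W^2$ can be lowered. Third, Algorithm 1 gives up two attractive features of D&C-SMC, namely the unbiased estimate of $Z$ and the independence of subtrees that makes distributed computation easy.

## References

Abbaszadeh Minab, M., Caputo, P., Chen, Z., Morellini, M. and Sinclair, A. (2026). Nonlinear exchange dynamics for independent sets. arXiv:2607.29016.

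Caputo, P. and Sinclair, A. (2024). Nonlinear dynamics for the Ising model. *Communications in Mathematical Physics*. arXiv:2305.18788.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135.

Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68:411–436.

Jeon, K., Vuong, T.-D. and Tao, M. (2026). VGB for masked diffusion model: efficient test-time scaling for reward satisfaction and sample editing. arXiv:2606.28301.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2024). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. *Annals of Applied Probability*, 34. arXiv:2110.15782.

Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D. and Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*, 26:445–458. arXiv:1406.4993.

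Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*. arXiv:2405.20849.

Marinari, E. and Parisi, G. (1992). Simulated tempering: a new Monte Carlo scheme. *Europhysics Letters*, 19:451–458.

Meel, K. S. and de Colnet, A. (2026). #CFG and #DNNF admit FPRAS. *SODA*. arXiv:2406.18224.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rohatgi, D., Shetty, A., Saless, D., Li, Y., Moitra, A., Risteski, A. and Foster, D. J. (2025). Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149.

Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370.

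Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133.

Vatsa, A. and Eiers, W. (2026). A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.

## Appendix A: Theoretical properties

### A.1 Proof of Theorem 1

Write $V_e=\prod_{c\in\mathcal C(e)}\widehat Z_c$. Let $\omega$ be any proposal of a rule $e$ with output $t$. Let $\check x$ be any resampled particle of type $t$, and $\check\omega$ the move that produced it. We claim that, for $D\subseteq\Omega_e$ and $A\subseteq\mathsf X_t$,

$$
\mathbb E[V_e\mathbf 1_D(\omega)]\le\Gamma_e^{\to}(D), \tag{2}
$$

$$
\mathbb E[\widehat Z_t\mathbf 1_D(\check\omega)]=\mathbb E[\text{total weight of the proposals in }D]\le\int_D\lambda_e\,d\Gamma_e^{\leftarrow}, \tag{3}
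$$

$$
\mathbb E[\widehat Z_t\mathbf 1_A(\check x)]\le\gamma_t(A). \tag{4}
$$

We use induction along the order. Two inputs of $e$ have no common descendant, so their populations and estimates are independent. Hence (4) for the inputs gives (2). Since $w_e\Gamma_e^{\to}\le\Gamma_e^{\leftarrow}$, (2) and the resampling condition give (3). Summing (3) over the rules with output $t$ gives (4).

Let $G$ be the event that $\widehat Z_t\ge Z_t/K$ for all members of the scheme. Given $B\subseteq\Omega$, use a Hahn decomposition to split each $B\cap\Omega_e$ into a part $B_e^{\to}$ on which $\kappa_e=P_e$ and a part $B_e^{\leftarrow}$ on which $\kappa_e=Q_e$. By (2) and (3),

$$
\mathbb P(G,\ \omega\in B_e^{\to})\le K^2P_e(B_e^{\to}),\qquad
\mathbb P(G,\ \check\omega\in B_e^{\leftarrow})\le K\,Q_e(B_e^{\leftarrow}).
$$

Every resampled move is a proposal. A union bound therefore gives

$$
\mathbb P(G,\ \text{some resampled move lies in }B)\le K^2W\kappa(B).
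$$

Suppose that $\kappa(B)<\alpha/(K^2W)$. Let $G'$ be the event that $G$ holds and no resampled move lies in $B$, so that $\mathbb P(G')\ge1-2\alpha$. On $G'$, the ancestry of each resampled particle is a derivation that avoids $B$. Let $A_t$ be the set of unblocked particles of type $t$. By (4),

$$
\gamma_t(A_t)\ge(1-2\alpha)\frac{Z_t}{K}\ge \frac{Z_t}{2K}.
$$

This proves the first statement.

Now let the scheme be accurate. If the law of a root particle is within $\alpha$ of $\pi$, then $\pi(A_r)\ge1-3\alpha$. If instead $\widehat Z_r\ge(1-\alpha)Z$ with probability at least $1-\alpha$, then (4) gives $\pi(A_r)\ge(1-3\alpha)(1-\alpha)\ge1-4\alpha$. In both cases $B$ blocks mass at most $4\alpha$. ∎

### A.2 Proof of Theorem 2

**Notation.** On the states of one cell define

$$
\nu=\delta_\varnothing+\sum_tz_t\gamma_t,\qquad M=\sum_tz_tZ_t,\qquad \rho=z_rZ .
$$

Since $U_t\ge Z_t$, we have $M\le m\theta\le\varepsilon^2$ and $\rho\le\theta$. The restriction of $\nu$ to $\mathsf X_r$ is $\rho\pi$. On $\Omega$ define

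$$
\eta=\frac1R\sum_e\eta_e,\qquad
\eta_e=\Big(\prod_{c\in\mathcal C(e)}z_c\Big)\Gamma_e^{\to}\ \wedge\ z_{t(e)}\Gamma_e^{\leftarrow}.
$$

The images of $\eta$ under the maps $\mathrm{in}$ and $\mathrm{out}$ are both at most $\nu\otimes\nu$. Members of the sub-library have $z_tZ_t\ge\theta/K$, and $\theta/K\le1$. So, on the moves of the sub-library,

$$
\eta\ge\chi\kappa,\qquad \chi=\frac{\theta^2}{K^2R}=\frac{\varepsilon^4}{Rm^2K^4}. \tag{5}
$$

Let $\mathsf K$ be the kernel of step (a). Under $\nu\otimes\nu$, the accepted forward moves of rule $e$ have measure $\eta_e$, and so do its accepted backward moves. Hence $\mathsf K$ is reversible with respect to $\nu^{\otimes N}$.

Let $\mu_s$ be the law of the cells after $s$ iterations. It is exchangeable. It has a bounded density with respect to $\nu^{\otimes N}$, because the empty state is an atom and both steps preserve boundedness of densities. Fix a bounded symmetric Borel version $F_s$, and define

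$$
H_s=\mathrm{KL}\Big(\mu_s\,\Big\|\,\big(\tfrac{\nu}{1+M}\big)^{\otimes N}\Big),\qquad p_s=\mu_s(\xi_1\in\mathsf X_r),
$$

$$
J_s=\int\eta(d\omega)\int\nu^{\otimes(N-2)}(d\zeta)\Big(\sqrt{F_s(\mathrm{in}(\omega),\zeta)}-\sqrt{F_s(\mathrm{out}(\omega),\zeta)}\Big)^2 .
$$

With $\psi(v)=v\log v$ we have $H_s=\int\psi(F_s)\,d\nu^{\otimes N}+N\log(1+M)$. In particular $H_0\le NM$. Put $\delta=1/N$.

**Lemma 1.** $H_{s+1}\le H_s-\tfrac18J_s+\tfrac\delta2\big(\rho-(1-\delta)p_s\big)$.

*Proof.* One iteration is the equal mixture of two kernels. The first is $(\mathrm{Id}+\mathsf K)/2$. The second chooses a cell uniformly and, if it holds a root particle, empties it with probability $\delta$. Relative entropy is convex, so we may treat the two separately.

For $v,v'\ge0$,

$$
\frac{\psi(v)+\psi(v')}2-\psi\Big(\frac{v+v'}2\Big)\ge\frac{(v-v')^2}{4(v+v')}\ge\frac14\big(\sqrt v-\sqrt{v'}\big)^2 .
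$$

The first inequality follows from $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$. By reversibility, the density after the first kernel is $\int\mathsf K(\xi,d\xi')\,(F_s(\xi)+F_s(\xi'))/2$. Jensen's inequality and the last display show that the entropy falls by at least

$$
\frac14\iint\nu^{\otimes N}(d\xi)\,\mathsf K(\xi,d\xi')\Big(\sqrt{F_s(\xi)}-\sqrt{F_s(\xi')}\Big)^2=\frac14J_s .
$$

For the second kernel, convexity lets us fix the chosen cell. Condition on all the other cells. Let $h$ be the conditional density of the chosen cell, and let $y=\int_{\mathsf X_r}h\,d\nu$. The new density is $(1-\delta)h$ on $\mathsf X_r$, and $h(\varnothing)+\delta y\le1$ at $\varnothing$. Since $\psi'\le1$ on $(0,1]$, the change in $\int\psi(h)\,d\nu$ is at most

$$
\delta y+(1-\delta)\log(1-\delta)\,y-\delta\int_{\mathsf X_r}\psi(h)\,d\nu .
$$

Using $\log(1-\delta)\le-\delta$ and $\psi(h)\ge h-1$, this is at most

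$$
\delta y-\delta(1-\delta)y-\delta(y-\rho)=\delta\big(\rho-(1-\delta)y\big).
$$

The mean of $y$ is $p_s$, so the chain rule for entropy completes the proof. ∎

Let $\bar p$ and $\bar J$ be the averages of $p_s$ and $J_s$ over $0\le s<S$. Summing Lemma 1 and using $H_S\ge0$ gives

$$
\frac18\bar J+\frac\delta2(1-\delta)\bar p\le\frac{NM}S+\frac{\delta\rho}2\le\frac\delta2\Big(\frac{\varepsilon\theta}K+\rho\Big).
$$

Lemma 1 also gives $H_s\le NM+s\delta\rho/2$, and $s\le2mKN^2/\varepsilon$ when $s<S$. Consequently

$$
(1-\delta)\bar p\le\rho+\frac{\varepsilon\theta}K,\qquad
\bar J\le\frac{8\theta}N,\qquad
H_s\le2\varepsilon N\quad(s<S). \tag{6}
$$

These three bounds use only the parameters (1) and the inequalities $U_t\ge Z_t$.

For a probability density $g$ with respect to $\nu$, define its *imbalance*

$$
\Delta(g)=\int\eta(d\omega)\Big(\sqrt{(g\otimes g)(\mathrm{in}(\omega))}-\sqrt{(g\otimes g)(\mathrm{out}(\omega))}\Big)^2 .
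$$

**Lemma 2.** *For each $s<S$ there is an integer $0\le k<N/2$ with the following property. Under $\mu_s$, let $g$ and $g_2$ be the conditional densities of one and of two further cells, given $\xi_1,\dots,\xi_k$. Put $d^2=\int(\sqrt{g_2}-\sqrt{g\otimes g})^2\,d\nu^{\otimes2}$. Then*

$$
\mathbb E\,d^2\le\frac{8\varepsilon}N,\qquad
\mathbb E[1-g(\varnothing)]\le3\varepsilon,\qquad
\mathbb E\,\Delta(g)\le3J_s+\frac{48\varepsilon}N .
$$

*Proof.* Let $H^{(j)}$ be the relative entropy of the first $j$ cells with respect to $(\nu/(1+M))^{\otimes j}$, and let $D_j=H^{(j+1)}-H^{(j)}$. By the chain rule and exchangeability, $D_j\ge0$, $\sum_{j<N}D_j=H_s$, and

$$
D_{j+1}-D_j=I(\xi_{j+1};\xi_{j+2}\mid\xi_1,\dots,\xi_j)\ge0,
$$

where $I$ is conditional mutual information. Hence $D_0\le2\varepsilon$ and $D_{N/2}\le4\varepsilon$ by (6). It follows that $D_{k+1}-D_k\le8\varepsilon/N$ for some $k<N/2$. Relative entropy dominates $d^2$, which gives the first bound.

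Next, $\mathbb E[1-g(\varnothing)]$ is the probability that a given cell is occupied. Apply the variational inequality for relative entropy to the indicator of that event. This bounds the probability by $D_0+(\mathrm e-1)M\le2\varepsilon+2\varepsilon^2\le3\varepsilon$.

Finally, let

$$
\Delta_2=\int\eta(d\omega)\Big(\sqrt{g_2(\mathrm{in}(\omega))}-\sqrt{g_2(\mathrm{out}(\omega))}\Big)^2 .
$$

Nonnegative functions $v,v'$ satisfy $\big((\int v)^{1/2}-(\int v')^{1/2}\big)^2\le\int(\sqrt v-\sqrt{v'})^2$. Integrating out the remaining $N-k-2$ cells in $J_s$ therefore gives $\mathbb E\Delta_2\le J_s$. Both images of $\eta$ are at most $\nu\otimes\nu$, so the triangle inequality in $L^2(\eta)$ gives $\Delta(g)\le3(\Delta_2+2d^2)$. ∎

**Lemma 3.** *Every finite-valued Borel probability density $g$ with respect to $\nu$ satisfies*

$$
\int(1-g)_+\,d\pi\le\beta+2\varepsilon+2\big(1-g(\varnothing)\big)+\frac{4\ell^2\Delta(g)}{\chi\varepsilon^2\phi}.
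$$

*Proof.* The left side is at most one. We may therefore assume that $g(\varnothing)\ge1/2$ and that the last term is less than one.

Put $u=\sqrt{g/g(\varnothing)}$, so that $u(\varnothing)=1$. Write a move as $\mathrm{in}(\omega)=(a,b)$ and $\mathrm{out}(\omega)=(x,\varnothing)$. Its integrand in $\Delta(g)$ is $g(\varnothing)^2\,(u(a)u(b)-u(x))^2$. Let $B$ be the set of moves of the sub-library for which

$$
u(x)<u(a)u(b)-\varepsilon/\ell .
$$

By (5), $\Delta(g)\ge\frac14(\varepsilon/\ell)^2\chi\,\kappa(B)$, and so $\kappa(B)<\phi$. Hence, within the sub-library, $B$ blocks $\pi$-mass at most $\beta$.

We claim that if $x$ has a derivation in the sub-library of size $j\le\ell$ that avoids $B$, then $u(x)\ge1-j\varepsilon/\ell$. Let the inputs of its last move have derivations of sizes $j_a$ and $j_b$, where an absent input has size zero. Then $j=j_a+j_b+1$, and by induction

$$
u(x)\ge\Big(1-\frac{j_a\varepsilon}\ell\Big)\Big(1-\frac{j_b\varepsilon}\ell\Big)-\frac\varepsilon\ell\ge1-\frac{j\varepsilon}\ell .
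$$

Every unblocked $x$ therefore has $g(x)\ge g(\varnothing)(1-\varepsilon)^2\ge g(\varnothing)-2\varepsilon$, and the bound follows. ∎

**Conclusion of the proof.** From now on, expectations also average over the uniform time $s$, and $g$ and $d$ are those of Lemma 2. By (6) and $\theta\le\varepsilon/2$, we have $\mathbb E\Delta(g)\le60\varepsilon/N$. By (1) and (5), the last term in Lemma 3 then has mean at most $\varepsilon$. Hence

$$
\mathbb E\int(1-g)_+\,d\pi\le\beta+9\varepsilon,\qquad
\bar p=\rho\,\mathbb E\,\pi(g)\ge\rho\,(1-\beta-9\varepsilon). \tag{7}
$$

The root is in the sub-library, so $\rho\ge\theta/K$. Since $\delta\le\varepsilon/3$, (6) gives $\bar p\le(1+2\varepsilon)\rho$, that is, $\mathbb E\,\pi(g-1)\le2\varepsilon$. Using $|g-1|=2(1-g)_++(g-1)$, we obtain

$$
\mathbb E\,\pi(|g-1|)\le2\beta+20\varepsilon. \tag{8}
$$

Extend $f$ by zero outside $\mathsf X_r$, and let $Y$ be its average over the last $N/2$ cells. Given $s$ and the first $k$ cells, $Y$ has mean $\rho\,\pi(fg)$. Put $y=\rho\,\pi(g)$. The conditional variance of $Y$ is at most

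$$
\frac{2y}N+\int_{\mathsf X_r^2}|g_2-g\otimes g|\,d\nu^{\otimes2}\le\frac{2y}N+d^2+2yd .
$$

For the second step, write $g_2-g\otimes g=v^2+2v\sqrt{g\otimes g}$ with $v=\sqrt{g_2}-\sqrt{g\otimes g}$, and apply the Cauchy–Schwarz inequality.

By (1) and $\rho\ge\theta/K$, we have $N\ge240/(\varepsilon^3\rho^2)$. Hence $\mathbb E\,d\le(8\varepsilon/N)^{1/2}\le\varepsilon^2\rho/5$. Also $\mathbb E\,y=\bar p\le2\rho$. Therefore

$$
\mathbb E\,|Y-\rho\,\pi(fg)|\le\sqrt{\frac{2\bar p}N}+\mathbb E\,d+\sqrt{2\bar p\,\mathbb E\,d}\le2\varepsilon\rho .
$$

Together with (8), this gives $\mathbb E|Y/\rho-\pi(f)|\le2\beta+22\varepsilon$. By exchangeability, the average $Y'$ over the first $N/2$ cells obeys the same bound. Since $\widehat\gamma(f)/Z=(Y+Y')/(2\rho)$, the first statement follows.

For a single draw, let $\widehat\pi$ be its law given the cells, so that $\widehat\gamma(f)=\widehat\gamma(1)\,\widehat\pi(f)$. For $|f|\le1$,

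$$
|\widehat\pi(f)-\pi(f)|\le\Big|1-\frac{\widehat\gamma(1)}Z\Big|+\Big|\frac{\widehat\gamma(f)}Z-\pi(f)\Big| .
$$

The right side has mean at most $2(2\beta+22\varepsilon)$. The total variation distance is half the supremum of $|\mathbb E\,\widehat\pi(f)-\pi(f)|$ over such $f$. The cost is $O(S)$. ∎

### A.3 Proof of Theorem 3

Set $K=16K_0$, $\varepsilon=1/(18K_0)$ and $\beta=1-1/K_0$. Visit the members in order. For member $t$, try $U_t=2^\Lambda,2^{\Lambda-1},\dots,2^{-\Lambda}$ in turn.

To test a value, run Algorithm 1 on the members up to $t$ and all the rules among them. Use $t$ as the root, the values already accepted for earlier members, and the parameters (1). Estimate $\bar p$ by the fraction of

$$
\Big\lceil K^2\theta^{-2}\log\frac{2m(2\Lambda+1)}\alpha\Big\rceil
$$

independent runs that end with a particle of type $t$ in the first cell. Accept the value if this fraction is at least $3\theta/K$, or if it is the last value. By Hoeffding's inequality and a union bound, all the estimates have error less than $\theta/K$ with probability at least $1-\alpha$. Assume that this happens.

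Suppose inductively that every earlier member $c$ has $Z_c\le U_c\le KZ_c$. Derivations of particles of type $t$ involve no later member, so $\Phi_t(\beta)\ge\phi$ in the library being run.

- If $U_t>KZ_t$, then $\rho<\theta/K$, and (6) gives $\bar p\le2\theta/K$. Such a value is not the last one, so it is rejected.
- If $Z_t\le U_t<2Z_t$, then the hypotheses of Theorem 2 hold and $\rho>\theta/2$. Now (7) gives $\bar p\ge\rho/(2K_0)>4\theta/K$, so the value is accepted.

The list contains a value of the second kind, and every value before it is at least $Z_t$. The accepted value therefore lies in $[Z_t,KZ_t]$. There are at most $m(2\Lambda+1)$ tests, which gives the stated cost. ∎

### A.4 Proof of Proposition 4

*(i)* Call a prefix *regular* if all its bits after position $k$ agree with $v^*$. There are $n_i=2^{\min(i,k)}$ regular prefixes of length $i$, and the support of that member has between $n_i$ and $2n_i$ points. So the move that produces a given regular prefix of length $i$ has capacity at least $1/(4n_i)$.

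Draw $X$ from the prefix member of length $j$. With probability at least $1/2$ it is regular, and we then derive it from left to right. For $i\le j$, the move that produces a given regular prefix of length $i$ is used with probability at most $1/n_i$. Proposition 1 applies with $C=4$ and $\beta_0=1/2$, and gives $\Phi_t(3/4)\ge1/16$. Suffixes are symmetric.

For a full block, derive $X$ from the left if $v=v^*$ and from the right otherwise. The same count gives $C=4$, now with $\beta_0=0$. For a product of blocks, derive each block in this way. Each merging move then has law exactly $\kappa_e$. Hence $\Phi_t(\beta)\ge\beta/4$ for blocks and their products. The running time follows from Theorems 2 and 3 and Markov's inequality, with $\Lambda=O(k^2)$.

*(ii)* Choose the instance uniformly at random, and consider one block. Proposals for prefixes and suffixes of length at most $k$ do not depend on the instance. Call the block *lucky* if $u^*$ is proposed as a prefix of length $k$, or $v^*$ as a suffix of length $k$. This has probability at most $2W2^{-k}$.

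Let $Y$ be the total weight of two groups of proposals for the full block: those from the left with $u\ne u^*$, and those from the right with $v\ne v^*$. If the block is not lucky, its estimate equals $Y$.

At a string in $\mathsf C$, all the densities of its restrictions equal one. The constants $Z_t$ do not depend on the instance. So there are functions $\lambda_{\rm L}$ and $\lambda_{\rm R}=1-\lambda_{\rm L}$ on $\{0,1\}^{2k}$, the same for all instances, that agree with the mixture weights on $\mathsf C$. By (3),

$$
\mathbb E[Y\mid u^*,v^*]\le\sum_{u\ne u^*}\lambda_{\rm L}(u,v^*)+\sum_{v\ne v^*}\lambda_{\rm R}(u^*,v).
$$

Averaging over $(u^*,v^*)$ gives $\mathbb EY\le2^k-1\le|\mathsf C|/2$.

The blocks are independent, and $\widehat Z_r$ is the product of their estimates. Hence $\mathbb E[\widehat Z_r\,\mathbf 1\{\text{no block is lucky}\}]\le2^{-k}Z$. Markov's inequality gives the stated bound on average over the instances, and so for at least one of them. ∎

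### A.5 Proof of Proposition 5

Any gate can be taken as the root, so it suffices to bound $\Phi_r$. For a sum or maximum gate $s$ with coefficients $a_c$, write $\|v\|_s$ for $\sum_ca_cv_c$ or $\max_ca_cv_c$ respectively. Thus $\gamma_s=\|(\gamma_c)_c\|_s$. At a sum, put $\zeta_c=a_c$. At a maximum, put $\zeta_c=a_c$ for the first child that attains the maximum at the current assignment, and $\zeta_c=0$ for the others. In both cases $\sum_c\zeta_c\gamma_c=\gamma_s$, and $\sum_c\zeta_cv_c\le\|v\|_s$ for all $v\ge0$.

Draw $X\sim\pi$ and descend from the root. At a product, visit both children. At a sum or maximum $s$, visit child $c$ with probability $\zeta_c\gamma_c/\gamma_s$. This defines a random derivation of $X$.

Fix a gate $t$, and define functions $O_s$ as follows.

- Put $O_t=1$, and put $O_s=0$ if $t$ is not a descendant of $s$.
- For any other sum or maximum, put $O_s=\|(O_c)_c\|_s$.
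- For any other product, with children $c$ and $c'$ where $t$ is a descendant of $c$, put $O_s=O_c\gamma_{c'}$.

The children of a product have disjoint variables, so $O_s$ does not depend on the variables of $t$. Induction on $s$ gives

$$
\gamma_s(x)\,\mathbb P(\text{the descent from }s\text{ visits }t\mid x)\le O_s(x)\,\gamma_t(x_t)\le\gamma_s(x).
$$

At a sum or maximum, the first inequality uses $\sum_c\zeta_cO_c\le O_s$, and the second uses monotonicity and homogeneity of $\|\cdot\|_s$. At a product, both inequalities for $c$ are multiplied by $\gamma_{c'}$.

Take $s=r$, and let $\Sigma$ be the sum of $O_r$ over all values of the variables outside $t$. Summing the second inequality gives $\Sigma Z_t\le Z$. The first then gives

$$
\mathbb P(t\text{ is visited and }X_t=y)\le\frac{\gamma_t(y)\,\Sigma}Z\le\pi_t(y).
$$

The move at $y$ along a wire from $c$ to $s$ is therefore used with probability at most $\min\{\pi_c(y),\pi_s(y)\}$, which is its capacity. The move at $y$ of a leaf or product $t$ has capacity $\pi_t(y)$, so the same conclusion holds for it. Proposition 1 with $C=1$ and $\beta_0=0$ gives $\Phi_r(\beta)\ge\beta$. The second statement follows from Proposition 3. ∎
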